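\documentclass[11pt]{article}
\usepackage[margin=.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\setlist[enumerate]{nosep,label=(\roman*)}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Qz}{\mathbb{R}^{n\times n}_{\textup{zero-diag}}}
\newcommand{\Qzu}{\mathbb{S}^{n\times n}_{\textup{zero-diag}}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Fnorm}[1]{\|#1\|_F}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\trace}{trace}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Structural Balance from Asymmetric Appraisals:\\ Gradient Flows and Homophily without Self-Appraisals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Heider's theory holds that individuals revise their appraisals of one another until the group reaches structural balance. We study this process on all-to-all networks of $n\ge4$ individuals whose appraisals are real-valued and asymmetric and include no self-appraisals. First, we consider the dissonance function on the unit sphere that gives weight $1-w$ to transitive triads and weight $w\in[0,1]$ to cyclic triads, and we find the sharp threshold $w_n=(n+4)/(4n-8)$. Below it, every local minimum is balanced and the gradient flow reaches balance from almost every initial condition. Above it, there are unbalanced local minima and an open set of networks never becomes balanced. Second, we remove the self-appraisals from the homophily model of Traag, Van Dooren and De Leenheer. If the initial appraisals are independent, lie in $[-1,1]$ and have densities bounded by a fixed constant, the resulting model reaches balance within time $O(n^{-1/2})$, except with probability $e^{-\Omega(n^2)}$. The proof combines a linear-quadratic control problem with a counting argument.
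\end{abstract}

\section{Introduction}

\subsubsection*{Problem description and motivation}

A complete signed network that obeys Heider's axioms~\cite{Heider} consists of one friendly faction or of two hostile ones~\cite{CH}. Dynamic balance theory asks how a group gets there. The axioms suggest two requirements for an answer. The model should involve only interpersonal appraisals, because the axioms mention nothing else. It should also allow asymmetric initial appraisals, because reciprocity of signs is part of what has to be explained.

The two classic continuous-time models do not meet both requirements. The influence model $\dot X=X^2$ of Ku{\l}akowski et al.~\cite{KGG} balances large random symmetric networks~\cite{MKKS}, but in general not asymmetric ones~\cite{TVD}. The homophily model $\dot X=XX^\top$ of Traag et al.~\cite{TVD} balances generic asymmetric networks. Both models include self-appraisals, and both are analyzed through explicit solutions that depend on including them.

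Cisneros-Velarde, Friedkin, Proskurnikov and Bullo~\cite{CFPB} deleted the self-appraisals from the first model and obtained the \emph{pure-influence model} $\dot X=X^2-\diag(X^2)$. On symmetric matrices it is the gradient flow of the dissonance $-\trace(X^3)$. They classified its symmetric equilibria and proved convergence to balance, up to isolated nodes, for symmetric data with one positive eigenvalue. Their analysis extends to matrices diagonally similar to symmetric ones, which form a null set. For general data their simulations show transient chaos, and they conjecture eventual balance in large networks. They also pose two further problems: to find models with a more plausible transient from generic data, and to understand the homophily model without self-appraisals. This paper addresses these two problems.

\subsubsection*{Further comments on the state of the art}

For binary appraisals, descent of the dissonance can stop at unbalanced local minima, called \emph{jammed states}~\cite{AKR,MSK}. There are $2^{\Omega(n\log n)}$ of them~\cite{CSZPT}. Jamming also occurs in saturated influence equations with asymmetric data~\cite{Krawczyk}. For the discrete-time models of Mei et al.~\cite{Mei}, which keep self-appraisals, convergence to balance is equivalent to a non-vanishing condition on the trajectory, and that paper tests the condition by simulation. A recent survey is~\cite{Survey}. We know of no earlier proof that a quadratic model without self-appraisals reaches balance from almost all, or even from most, asymmetric initial conditions.

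\subsubsection*{Contributions}

Our first contribution is to determine when dissonance reduction leads a directed network to balance. Such a network has transitive and cyclic triads, so the dissonance of~\cite{CFPB} has a one-parameter family of extensions from symmetric to directed networks. Let $w\in[0,1]$ be the weight of the cyclic triads. For every $n\ge4$, Theorem~\ref{thm:grad} identifies the threshold $w_n=(n+4)/(4n-8)$. For $w<w_n$ there are no jammed states. Almost every network then descends monotonically to balance, and its normalized appraisals become symmetric although no term of the model imposes reciprocity. For $w>w_n$ we construct jammed states that trap open sets. Thus the transitive dissonance ($w=0$), which is the literal reading of Heider's axioms, has no jammed states, whereas $-\trace(X^3)$ ($w=1$) has them for every $n\ge4$.

Our second contribution is a convergence theorem for homophily without self-appraisals (Theorem~\ref{thm:hom}). It covers all independent initial appraisals in $[-1,1]$ with uniformly bounded densities. In particular, it covers any bounded directed network after a uniform perturbation of fixed size. The failure probability is exponentially small in the number of appraisals.

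For this model we have neither an explicit solution nor a Lyapunov function, and our third contribution is the argument that replaces them. Deleting the diagonal alters a Riccati equation in about $n^2/2$ unknowns through only $n$ scalar functions of time. Up to a small error, these functions can be chosen in only $n^{O(n)}$ ways. For each choice, a slow solution requires the initial matrix to make a certain determinant exponentially small, and this has probability $e^{-\Omega(n^2)}$.

On symmetric matrices all our models coincide with the pure-influence model. We make no claim about that model for asymmetric data.

\subsubsection*{Paper organization}

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:models} states the models and the main results. Sections~\ref{sec:landscape} and~\ref{sec:gradconv} treat the dissonance function and its gradient flow. Section~\ref{sec:hom} treats homophily, and Section~\ref{sec:concl} lists open questions. Two auxiliary proofs are in the Appendix.

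\section{Preliminaries}\label{sec:prelim}

\subsection{Sets of matrices}

Throughout, $n\ge3$. We write $\langle X,Y\rangle=\trace(Y^\top X)$ for the Frobenius inner product, $\Fnorm{\cdot}$ for its norm, $\|\cdot\|_2$ for the spectral norm, and $|\cdot|$ for the Euclidean norm of a vector. The space of real matrices with zero diagonal is $\Qz$, its unit sphere is $\Qzu$, and $\off(X)=X-\diag(X)$. The symbol $\preceq$ denotes the positive semidefinite order. We set $[X,Y]=XY-YX$ and $\{X,Y\}=XY+YX$.

The letters $S$ and $A$ denote the symmetric and skew-symmetric parts of the matrix under discussion, and $\lambda_1\ge\dots\ge\lambda_n$ are the eigenvalues of $S$. ``Almost every'' refers to Lebesgue measure.

\subsection{Appraisal networks and structural balance}

The entry $x_{ij}$ of $X\in\Qz$ is the appraisal of $j$ by $i$, and $G(X)$ is the signed digraph with these weights.

\begin{definition}[Structural balance]
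$G(X)$ is \emph{structurally balanced} if there is $\sigma\in\{-1,+1\}^n$ such that $\sigma_i\sigma_jx_{ij}>0$ for all $i\ne j$.
\end{definition}

The balanced equilibria found in~\cite{CFPB} are the $2^{n-1}$ matrices
\[
Z_\sigma=\frac{\sigma\sigma^\top-I}{\sqrt{n(n-1)}}\in\Qzu,\qquad\text{for which}\quad \trace(Z_\sigma^3)=\frac{n-2}{\sqrt{n(n-1)}}.
\]

\begin{definition}[Convergence to balance]
A trajectory $X(t)$ \emph{converges to balance} if it escapes to infinity at a finite time $t^*$ and $X(t)/\Fnorm{X(t)}\to Z_\sigma$ as $t\to t^*$, for some $\sigma$.
\end{definition}

In this case $G(X(t))$ is structurally balanced, with fixed factions, on an interval $(t_0,t^*)$.

\subsection{A review of flows on spheres}

\begin{lemma}[Convergence, avoidance and stability]\label{lem:flows}
Let $F$ be a polynomial restricted to the unit sphere of a Euclidean space, and let $\grad F$ be its gradient on the sphere.
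\begin{enumerate}
\item A $C^1$ curve on the sphere with $\|dZ/ds-\grad F(Z)\|\le Ce^{-cs}$ for all $s\ge0$, where $c,C>0$, converges to a critical point of $F$.
\item For a smooth vector field on the sphere, consider the equilibria, isolated or not, at which the Jacobian has an eigenvalue with positive real part. The points whose trajectories converge to one of them form a null set.
\item Every local maximum of $F$, strict or not, is Lyapunov stable for $dZ/ds=\grad F(Z)$.
\end{enumerate}
\end{lemma}

Statement (i) is the perturbed form of {\L}ojasiewicz's theorem~\cite{Loj,HT}; the Appendix recalls its proof. Statement (ii) is the consequence of the center-stable manifold theorem proved in~\cite{Lee}, applied to the time-one map. Statement (iii) is the theorem of~\cite{AK}, applied to the analytic function $-F(X/\|X\|)$.

\section{Proposed models and main results}\label{sec:models}

\subsection{Directed dissonance and its gradient flow}

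The axiom ``a friend of my friend is my friend'' compares $x_{ij}$ with $x_{ik}x_{kj}$, so it concerns a transitive triad. The dissonance of~\cite{CFPB} is instead a sum over cyclic triads. The two sums agree when $X$ is symmetric.

\begin{definition}[Directed dissonance]
For $w\in\R$, the \emph{dissonance with cyclic weight $w$} is
\[
\D_w(X)=-\sum_{i,j,k}\big((1-w)\,x_{ij}x_{ik}x_{kj}+w\,x_{ij}x_{jk}x_{ki}\big)
=-(1-w)\trace(X^\top X^2)-w\trace(X^3).
\]
The \emph{dissonance flow} is the gradient descent of $\frac13\D_w$ on $\Qz$:
\begin{equation}\label{eq:grad}
\dot X=\off\Big(\tfrac{1-w}{3}\big(X^2+XX^\top+X^\top X\big)+w\,(X^\top)^2\Big).
\end{equation}
\end{definition}

The first three terms express influence, agreement about third parties, and being judged alike by third parties. The last term closes cycles.

\subsection{Pure-homophily model}

\begin{definition}[Pure-homophily model]
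The \emph{pure-homophily model} on $\Qz$ is
\begin{equation}\label{eq:hom}
\dot x_{ij}=\sum_{k\ne i,j}x_{ik}x_{jk}\quad(i\ne j),\qquad\text{that is,}\qquad \dot X=XX^\top-\diag(XX^\top).
\end{equation}
\end{definition}

\subsection{Transcription on the unit sphere}\label{sec:sphere}

Both models have the form $\dot X=h(X)$ with $h$ homogeneous and quadratic. Following~\cite{CFPB}, put $Z=X/\Fnorm{X}$ and $ds=\Fnorm{X}\,dt$. Then
\begin{equation}\label{eq:proj}
\frac{dZ}{ds}=h(Z)-\langle h(Z),Z\rangle Z,\qquad \frac{d}{ds}\log\Fnorm{X}=\langle h(Z),Z\rangle .
\end{equation}
The first equation is a bounded model on $\Qzu$. For~\eqref{eq:grad}, it is the gradient descent of $\frac13\D_w$ on the sphere.

In both models $\langle h(Z_\sigma),Z_\sigma\rangle=\trace(Z_\sigma^3)>0$. Hence, if $Z(s)\to Z_\sigma$, then $\Fnorm{X}$ grows exponentially in $s$, the time $t^*=\int_0^\infty ds/\Fnorm{X}$ is finite, and $X(t)$ converges to balance.

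\subsection{Main results}

\begin{theorem}[Sharp threshold for the dissonance flow]\label{thm:grad}
Let $n\ge4$ and $w_n=\dfrac{n+4}{4(n-2)}$.
\begin{enumerate}
\item If $-\frac12<w<w_n$, then the local minima of $\D_w$ on $\Qzu$ are exactly the matrices $Z_\sigma$, and the solution of~\eqref{eq:grad} converges to balance for almost every $X(0)\in\Qz$.
\item If $w>w_n$ or $w=1$, then $\D_w$ has a local minimum on $\Qzu$ with $z_{12}z_{21}<0$. For a nonempty open set of initial conditions in $\Qz$, the solution of~\eqref{eq:grad} is not structurally balanced at any time $t\ge0$.
\end{enumerate}
\end{theorem}

The thresholds $w_4=1$, $w_5=\frac34$, $w_6=\frac58,\dots$ decrease to $\frac14$. In $\D_w$ each transitive triad has coefficient $1-w$, and each cyclic triad, being counted three times, has coefficient $3w$. So, for $w\in[0,1]$, balance is generic for all $n\ge4$ exactly when a cyclic triad counts no more than a transitive one.

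\begin{theorem}[Balance in the pure-homophily model]\label{thm:hom}
Consider the model~\eqref{eq:hom}.
\begin{enumerate}
\item For almost every $X(0)\in\Qz$, the solution either exists for all $t\ge0$ or converges to balance.
\item For every $\rho>0$ there are constants $c,C>0$, independent of $n$, with the following property. Suppose that the entries $x_{ij}(0)$, $i\ne j$, are independent, take values in $[-1,1]$, and have densities bounded by $\rho$. Then, with probability at least $1-Ce^{-cn^2}$, the solution converges to balance with $t^*\le C/\sqrt n$.
\end{enumerate}
\end{theorem}

The entries in (ii) need not be centered or identically distributed. We have not tried to optimize the constants.

\section{Local minima of the directed dissonance}\label{sec:landscape}

It is convenient to maximize $F=-\frac13\D_w$ and to regard it as a function on all of $\R^{n\times n}$. With $b=(1-4w)/3$,
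\begin{equation}\label{eq:F}
F(X)=\tfrac13\trace(S^3)-b\trace(SA^2),\qquad \nabla F(X)=(S^2-bA^2)+b\{S,A\}.
\end{equation}
The range $-\frac12<w<w_n$ becomes $-\frac{2}{n-2}<b<1$. A matrix $Z=S+A$ is a critical point of $F$ on $\Qzu$ if and only if
\begin{equation}\label{eq:crit}
S^2-bA^2=\theta S+Q,\qquad b\{S,A\}=\theta A,
\end{equation}
where $Q$ is diagonal and $\theta=3F(Z)$. Put $\Phi(X)=F(X)-\frac\theta2\Fnorm{X}^2$, so that $\nabla\Phi(Z)=Q$, and let $\mathcal H=\nabla^2\Phi(Z)$. For symmetric $K$ and skew-symmetric $L$,
\begin{equation}\label{eq:hess}
\mathcal H(K+L)=\big(\{S,K\}-b\{A,L\}-\theta K\big)+\big(b\{S,L\}+b\{K,A\}-\theta L\big).
\end{equation}
The Hessian of $F$ on the sphere is the form $\langle\mathcal HY,Y\rangle$ on the tangent space $\{Y\in\Qz: Y\perp Z\}$. We call a tangent vector $Y$ \emph{unstable} if $\langle\mathcal HY,Y\rangle>0$.

\subsection{A technical result}

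The next lemma repairs the diagonal of a perturbation by plane rotations. This device is familiar from the study of unit-norm tight frames~\cite{DS}.

\begin{lemma}[Spectral test for instability]\label{lem:test}
A critical point $Z$ with $\lambda_1+\lambda_2>\theta$ has an unstable tangent vector. If $Z$ is symmetric, this vector can be chosen symmetric.
\end{lemma}

\begin{proof}
By~\eqref{eq:crit}, $[S,bA^2]=[\,b\{S,A\},A\,]=0$. Therefore $S$ commutes with $Q$, which means that $Q_{ii}=Q_{jj}$ whenever $s_{ij}\ne0$. For such a pair put $\Xi=e_ie_j^\top-e_je_i^\top$ and $N_{ij}=[\Xi,Z]$. The function $\Phi$ is invariant under orthogonal conjugation, and $\Xi$ commutes with $Q$. Hence
\[
\nabla\Phi(e^{t\Xi}Ze^{-t\Xi})=e^{t\Xi}Qe^{-t\Xi}=Q,
\]
and differentiation gives $\mathcal HN_{ij}=0$. Moreover, $N_{ij}\perp Z$ and $\diag(N_{ij})=2s_{ij}(e_ie_i^\top-e_je_j^\top)$. These diagonals span all diagonal matrices whose trace vanishes on each connected component of $G(S)$.

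Choose orthonormal eigenvectors $u,v$ of $S$ for $\lambda_1,\lambda_2$, each supported in one component, and put $K=uv^\top+vu^\top$. Then $K\perp Z$, and the trace of $K$ vanishes on each component. So $Y=K-N$ is a tangent vector for some linear combination $N$ of the $N_{ij}$. Since $\mathcal HN=0$,
\[
\langle\mathcal HY,Y\rangle=\langle\mathcal HK,K\rangle=2(\lambda_1+\lambda_2-\theta)>0 .
\]
If $Z$ is symmetric, then so are the $N_{ij}$ and $Y$.
\end{proof}

\subsection{Critical points below the threshold}

\begin{lemma}[Instability of unbalanced critical points]\label{lem:saddle}
Let $Z$ be a critical point of $F$ on $\Qzu$ that is not one of the $Z_\sigma$.
\begin{enumerate}
\item If $Z$ is symmetric, then it has a symmetric unstable tangent vector.
\item If $n\ge4$ and $-\frac2{n-2}<b<1$, then $Z$ has an unstable tangent vector, unless $b=0$ and $S=0$.
\end{enumerate}
\end{lemma}

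\begin{proof}
Suppose first that $S\ne0$. By Lemma~\ref{lem:test}, it suffices to show that $\lambda_1+\lambda_2\le\theta$ forces $Z=Z_\sigma$. Since $\trace S=0$ and $n\ge3$, we have $\lambda_1+\lambda_2>0$, and hence $\theta>0$.

Let $A=0$. On a component of $G(S)$ with at least two nodes, $Q$ equals a positive constant $q$, and $S^2-\theta S=qI$. The roots of $\mu^2-\theta\mu=q$ satisfy $\mu_-<0<\theta<\mu_+$, and both occur as eigenvalues because the trace is zero. Thus $\lambda_1>\theta$, and so $\lambda_2<0$. Every component, including an isolated node, contributes a nonnegative eigenvalue. Hence $G(S)$ is connected and $\mu_+$ is simple, so that $S=\mu_-I+(\mu_+-\mu_-)uu^\top$ for a unit vector $u$. The zero diagonal makes all $|u_i|$ equal, and therefore $Z=Z_\sigma$. This proves (i).

Let $A\ne0$, under the hypotheses of (ii). Write the second equation of~\eqref{eq:crit} in an orthonormal eigenbasis of $S$. A nonzero entry of $A$ yields $k\ne l$ with $b(\lambda_k+\lambda_l)=\theta$. In particular $b\ne0$. If $0<b<1$, then $\lambda_k+\lambda_l>\theta$, a contradiction. If $b<0$, the other $n-2$ eigenvalues add up to $\theta/|b|$. The two largest of them then add up to at least
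\[
\frac{2\theta}{(n-2)|b|}>\theta,
\]
again a contradiction.

Finally, let $S=0$ and $b\ne0$, so that $\theta=0$. Pick distinct $i,j,k$ with $a_{ij}\ne0$, and put $L=e_je_k^\top-e_ke_j^\top$ and $K=\pm(e_ie_k^\top+e_ke_i^\top)$. By~\eqref{eq:hess}, the form has the value $\mp4ba_{ij}$ at $K+L$, which is positive for one choice of sign. Because $\mathcal HZ=2Q$ is orthogonal to $\Qz$, projecting $K+L$ onto the tangent space does not change this value.
\end{proof}

\subsection{Jammed states above the threshold}

In the following example the individuals sit on a circle, and each favors those ahead over those behind. It is built from the normalized Stiefel matrices of~\cite{CFPB}.

\begin{lemma}[Cyclic jammed states]\label{lem:jam}
Let $n\ge4$ and $w>w_n$. Then $F$ has a local maximum on $\Qzu$ with $z_{12}z_{21}<0$.
\end{lemma}

\begin{proof}
Put $\nu=-b>2/(n-2)$ and
\[
p=\frac1{2\nu},\qquad q=\frac{2p}{n-2}<\frac12,\qquad \omega=\sqrt{\frac{(p+q)(1+p-q)}{\nu}},\qquad J=\begin{bmatrix}0&1\\-1&0\end{bmatrix}.
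\]
Take $\phi_1=0$, $\phi_2=\pi/2$ and $\phi_k=\pi k/(n-2)$ for $3\le k\le n$. Since $\sum_ke^{2\phi_k\sqrt{-1}}=0$, the $n\times2$ matrix $V$ with rows $\sqrt{2/n}\,(\cos\phi_k,\sin\phi_k)$ has orthonormal columns. Define
\begin{equation}\label{eq:jam}
X^*=qI-(p+q)VV^\top+\omega VJV^\top .
\end{equation}
Its diagonal entries equal $q-2(p+q)/n=0$, and $x^*_{12}=-x^*_{21}=2\omega/n$. In a suitable orthonormal basis, $S=\diag(-pI_2,qI_{n-2})$ and $A=\diag(\omega J,0)$. Thus~\eqref{eq:crit} holds with $\theta=1$ and $Q=(q^2-q)I$.

It follows that $X^*$ is critical for $F$ on the larger sphere $\Sigma$ of all \emph{traceless} matrices of norm $\Fnorm{X^*}$. By homogeneity, it suffices to show that $X^*$ is a local maximum on $\Sigma$. Write $K$ and $L$ in the above basis, with diagonal blocks $K_1,K_2$ and $L_1,L_2$ and upper right blocks $K_0,L_0$. By~\eqref{eq:hess}, the traceless matrices split into the following subspaces, which are orthogonal both for the inner product and for the form of $\mathcal H$.
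\begin{enumerate}[label=(\alph*)]
\item On traceless $K_1$, on traceless $K_2$, and on $L_2$, the operator $\mathcal H$ acts by the negative scalars $-2p-1$, $2q-1$ and $-2\nu q-1$, respectively. Here we use $\{K_1,J\}=\trace(K_1)J=0$.
\item On the pair $(K_0,JL_0)$ it acts by the matrix
\[
\begin{bmatrix}-(1+p-q)&\nu\omega\\ \nu\omega&-\nu(p+q)\end{bmatrix},
\]
which has zero determinant and negative trace. The form is therefore negative semidefinite here, with a kernel of dimension $2(n-2)$.
\item The remaining subspace is $\operatorname{span}\{S,A\}$. Write $A=\beta X^*+Y$ with $Y\perp X^*$, so that $\beta\ne0$. We have $\mathcal HX^*=X^*+2Q$ and $\langle\mathcal HA,A\rangle=0$. Hence $\langle\mathcal HY,Y\rangle=-\beta^2\Fnorm{X^*}^2<0$.
\end{enumerate}
So the Hessian on $\Sigma$ is negative semidefinite, with a kernel of dimension $2(n-2)$. The orbit of $X^*$ under orthogonal conjugation consists of critical points and has this same dimension. Thus $X^*$ is a strict local maximum on a slice transversal to the orbit. Every nearby point of $\Sigma$ is conjugate to a nearby point of the slice, and $F$ is invariant under conjugation.
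\end{proof}

\section{Convergence of the dissonance flow}\label{sec:gradconv}

\begin{proof}[Proof of Theorem~\ref{thm:grad}]
(i) By Lemma~\ref{lem:saddle}, a local maximum of $F$ is either some $Z_\sigma$ or has $b=0$ and $S=0$. The second case cannot occur, because then $F(Z)=0<F(Z\cos\epsilon+Z_\sigma\sin\epsilon)$ for small $\epsilon>0$. All the $Z_\sigma$ have the same value of $F$, so they are all global maxima.

If $b\ne0$, every trajectory on the sphere converges to a critical point by Lemma~\ref{lem:flows}(i). By Lemmas~\ref{lem:saddle}(ii) and~\ref{lem:flows}(ii), the limit is some $Z_\sigma$ for almost every initial condition. Section~\ref{sec:sphere} then gives convergence to balance.

If $b=0$, then $A$ is constant and $\dot S=\off(S^2)$. The same argument on the sphere of symmetric matrices, with Lemma~\ref{lem:saddle}(i), shows that $S(t)$ converges to balance for almost every $S(0)$. Then so does $S(t)+A$.

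(ii) Lemma~\ref{lem:jam} supplies the local minimum of $\D_w$, except when $n=4$ and $w=w_4=1$. In that case~\eqref{eq:jam} still solves~\eqref{eq:crit} with $\theta=1$, now with $p=q=\frac12$ and $\omega=1$. So $3F(X^*)=\Fnorm{X^*}^2=3$, and
\[
\D_1(X^*/\sqrt3)=-1/\sqrt3=\D_1(Z_\sigma).
\]
Letting $w\uparrow1$ in (i) shows that this value is the global minimum of $\D_1$.

In all cases the minimum is Lyapunov stable by Lemma~\ref{lem:flows}(iii). Hence $x_{12}x_{21}<0$ persists for all initial conditions in an open cone around it.
\end{proof}

\begin{corollary}[Influence mixed with two-sided homophily]
Let $n\ge4$ and $0<\alpha<\frac12$. The solution of
\[
\dot X=\off\big(\alpha X^2+\tfrac{1-\alpha}2(XX^\top+X^\top X)\big)
\]
converges to balance for almost every $X(0)\in\Qz$.
\end{corollary}

\begin{proof}
The system reads $\dot S=\off(S^2-(1-2\alpha)A^2)$ and $\dot A=\alpha\{S,A\}$. By~\eqref{eq:F}, the matrix $S+\sqrt{(1-2\alpha)/\alpha}\,A$ solves~\eqref{eq:grad} with $b=\alpha$, so Theorem~\ref{thm:grad}(i) applies.
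\end{proof}

\section{Convergence of the pure-homophily model}\label{sec:hom}

In this section $X(t)$ solves~\eqref{eq:hom} and $Q(t)=\diag(XX^\top)$. As in~\cite{TVD}, the right-hand side is symmetric. Therefore $A$ is constant and
\begin{equation}\label{eq:S}
\dot S=XX^\top-Q .
\end{equation}

\subsection{Finite escape generically produces balance}

\begin{lemma}[Trace criterion for escape]\label{lem:trace}
For a nonzero solution put $a=\|A\|_2$, $m=\Fnorm{X}$ and $g=\trace(S^3)/m^2$. Then
\[
|\dot m/m-g|\le a/2\ \text{ at all times},\qquad \dot g\ge g(g-7a)\ \text{ whenever } g\ge7a .
\]
\end{lemma}

\begin{proof}
Write $\dot S=\Gamma+E$ with $\Gamma=\off(S^2)$ and $E=\off(AX^\top-SA)$. Then $\Fnorm{E}\le2am$. We have
\[
m\dot m=\langle S,\Gamma+E\rangle=\trace(S^3)-\trace(SA^2),\qquad |\trace(SA^2)|\le a\Fnorm{S}\Fnorm{A}\le am^2/2,
\]
which gives the first inequality. Now let $g\ge7a$. From $gm^2=\langle S,\Gamma\rangle$ we get $\Fnorm{\Gamma}\ge gm$, and so
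\[
\frac{d}{dt}\trace(S^3)=3\langle\Gamma,\Gamma+E\rangle\ge3\Fnorm{\Gamma}(\Fnorm{\Gamma}-2am)\ge3g(g-2a)m^2 .
\]
Hence $\dot g\ge3g(g-2a)-2g(g+a/2)=g(g-7a)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hom}(i)]
Suppose that the solution escapes at a finite time $t^*$. Then $g(t_0)>7a$ for some $t_0$, since otherwise $m$ would grow at most exponentially. By Lemma~\ref{lem:trace}, on $[t_0,t^*)$ we have $g>7a$ and
\[
\frac d{dt}\log\frac gm\ge-\frac{15a}2 .
\]
This interval is finite, so $g\ge c_0m$ on it for some $c_0>0$. Also $g/2\le\dot m/m\le m$. In the time $s$ of~\eqref{eq:proj}, it follows that $c_0/2\le d(\log m)/ds\le1$. Thus $s\to\infty$ as $t\to t^*$, and the skew-symmetric part $A/m$ of $Z$ decays exponentially in $s$.

Let $F$ be the function~\eqref{eq:F} with $b=0$. The vector field in~\eqref{eq:proj} differs from $\grad F$ by at most a constant times the norm of the skew-symmetric part of $Z$. By Lemma~\ref{lem:flows}(i), $Z(s)$ converges to a critical point $Z^*$ of $F$, and $Z^*$ is symmetric.

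The sphere of symmetric matrices is invariant, and the vector field equals $\grad F$ on it. If $Z^*$ is not one of the $Z_\sigma$, the Jacobian at $Z^*$ therefore has a positive eigenvalue, by Lemma~\ref{lem:saddle}(i). By Lemma~\ref{lem:flows}(ii) on the full sphere $\Qzu$, this happens only for a null set of initial conditions.
\end{proof}

\subsection{Bounds on slow solutions}

It remains to show that escape is likely and fast. If $X(t)$ is a solution, so is $n^{-1/2}X(n^{-1/2}t)$. This motivates the following normalization.

\begin{definition}[Slow initial conditions]
Let $T\ge1$. A matrix $X(0)\in\Qz$ is \emph{$T$-slow} if $|x_{ij}(0)|\le n^{-1/2}$ for all $i,j$ and the solution of~\eqref{eq:hom} exists on $[0,T+1]$.
\end{definition}

\begin{lemma}[Dimension-free bounds]\label{lem:apriori}
If $X(0)$ is $T$-slow, then
\[
S(0)\preceq4I,\qquad\|A\|_2\le26,\qquad\Fnorm{X(t)}\le e^{200t}\sqrt n\quad\text{for }0\le t\le T .
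\]
\end{lemma}

\begin{proof}
We may assume $X\ne0$. Let $\lambda=\lambda_1(t)$, and let $r(t)>0$ be the largest Euclidean norm of a row of $X(t)$. Both are locally Lipschitz, and the differential inequalities below hold at almost every time. For a unit eigenvector $u$ belonging to $\lambda$, equation~\eqref{eq:S} gives
\[
\dot\lambda=|X^\top u|^2-u^\top Qu\ge\lambda^2-r^2 .
\]
For a row $x=X^\top e_i$ we have $x\perp e_i$ and $\dot x=Xx-Q_{ii}e_i$. Hence $\frac12\frac d{dt}|x|^2=x^\top Sx$, and in particular $\dot r\le\lambda r$.

The rows of $A$ have norm at most $1$, so $e_i^\top Sx\ge|x|^2-|x|$. When $\lambda>0$, the Cauchy--Schwarz inequality for the form $\lambda I-S\succeq0$ and the vectors $e_i,x$ gives
\[
\lambda\,x^\top(\lambda I-S)x\ge(e_i^\top Sx)^2\ge|x|^2(|x|^2-2|x|).
\]
Therefore $\lambda\dot r\le r(\lambda^2-r^2+2r)$, and so $\frac d{dt}(\lambda/r)\ge-2$.

Suppose that $\lambda\ge\max\{4r,2\}$ at some $t_0\le T$. Then $\lambda\ge2r$ on $[t_0,t_0+1]$, and hence $\dot\lambda\ge\frac34\lambda^2$ there. This forces escape by time $t_0+\frac23$, which is excluded. Thus $\lambda\le4\max\{r,1\}$ on $[0,T]$. Since $r(0)\le1$, we obtain $S(0)\preceq4I$. From $\dot r\le\lambda r$ we also obtain $r\le(1-4t)^{-1}\le2$ on $[0,\frac18]$.

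Next we use the rotating frame of~\cite{TVD}. Let $u(t)=e^{tA}u_0$, where $|u_0|=1$ and $|Au_0|=a=\|A\|_2$. On $[0,\frac18]$ the function $f=u^\top Su$ satisfies
\[
\dot f=|Su|^2+|Au|^2-u^\top Qu\ge f^2+a^2-4 .
\]
If $a>2$, such a function escapes within time $\pi/\sqrt{a^2-4}$, whatever its initial value. Hence $a^2\le4+64\pi^2<26^2$.

Finally, $g\le7a+1$ on $[0,T]$, since otherwise Lemma~\ref{lem:trace} forces escape within one time unit. The same lemma then gives $\dot m/m\le\frac{15}2a+1\le200$, and $m(0)\le\sqrt n$.
\end{proof}

\subsection{Covering the slow initial conditions}

The next lemma is the main step. Its constants do not depend on $n$.

\begin{lemma}[Covering lemma]\label{lem:cover}
There is an absolute constant $B\ge1$, and for each $T\ge1$ there are constants $\gamma\in(0,1)$ and $C_T$, such that the following holds. For every $n$ and every skew-symmetric $n\times n$ matrix $A$, there is a set $\mathcal N$ of at most $n^{C_Tn}$ symmetric matrices such that, whenever $S_0+A$ is $T$-slow, some $D\in\mathcal N$ satisfies
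\begin{equation}\label{eq:cover}
\trace D\le Bn,\qquad D-S_0\succeq\gamma I,\qquad\det(D-S_0)\le(3/T)^n .
\end{equation}
\end{lemma}

\begin{proof}
Let $X(0)=S_0+A$ be $T$-slow, and put $R=e^{200T}$. By Lemma~\ref{lem:apriori}, $\Fnorm{S}^2\le\trace Q\le R^2n$ on $[0,T]$. A constant $\eta\in(0,1)$, depending only on $T$, will be chosen in Step 2.

\emph{Step 1: a linear-quadratic problem.} For paths $y\in H^1([0,T];\R^n)$ with $y(T)=0$, define $\|y\|^2=\int_0^T(|\dot y|^2+|y|^2)\,dt$ and
\[
\mathcal J(y)=\int_0^T\big(|\dot y+X^\top y|^2+\eta|y|^2\big)dt,\qquad
\mathcal I_Q(y)=\int_0^T\big(|\dot y|^2+2y^\top A\dot y+y^\top Qy+\eta|y|^2\big)dt .
\]
By~\eqref{eq:S}, the two integrands differ by $\frac d{dt}(y^\top Sy)$. Therefore
\begin{equation}\label{eq:JI}
\mathcal J(y)=\mathcal I_Q(y)-y(0)^\top S_0\,y(0).
\end{equation}
Note that $|y(0)|^2\le2\int|y||\dot y|\le\|y\|^2$. Using~\eqref{eq:JI}, Lemma~\ref{lem:apriori} and $Q\succeq0$, we find
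\[
\mathcal J(y)\ge\int\big(|\dot y|^2-60|y||\dot y|\big)\ge\int\big(\tfrac12|\dot y|^2-1800|y|^2\big).
\]
Since also $\mathcal J(y)\ge\eta\int|y|^2$, it follows that
\begin{equation}\label{eq:coer}
\mathcal J(y)\ge2\gamma\|y\|^2,\qquad\text{where }2\gamma=\eta/3603 .
\end{equation}

We minimize $\mathcal J$ by the classical Riccati method. In the reversed time $\tau=T-t$, let $W(\tau)$ solve
\begin{equation}\label{eq:ric}
W'=X^\top W+WX+I-\eta W^2,\qquad W(0)=0,\qquad X=X(T-\tau).
\end{equation}
This is a Lyapunov equation with coefficient $X-\eta W/2$ and forcing $I$, so $W$ is positive definite for $\tau>0$. The trace estimate in Step 2 shows that $W$ exists on $[0,T]$.

Given $\xi\in\R^n$, let $\dot p=(X(t)-\eta W(T-t))p$ with $p(0)=W(T)^{-1}\xi$, and put $y(t)=W(T-t)p(t)$. Then $y(0)=\xi$, $y(T)=0$, and
\[
\dot y+X^\top y=-p,\qquad\dot p=Xp-\eta y .
\]
These are the Euler--Lagrange equations of the convex functional $\mathcal J$, so $y$ is a minimizer. They also give $\frac d{dt}(p^\top y)=-|p|^2-\eta|y|^2$, whence $\mathcal J(y)=\xi^\top W(T)^{-1}\xi$. By~\eqref{eq:JI}, the matrix $D_Q=S_0+W(T)^{-1}$ satisfies
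\begin{equation}\label{eq:DQ}
\xi^\top D_Q\,\xi=\min_{y(0)=\xi}\mathcal I_Q(y).
\end{equation}
In particular, $D_Q$ is determined by $A$ and $Q(\cdot)$. By~\eqref{eq:coer}, $D_Q-S_0\succeq2\gamma I$. Testing~\eqref{eq:DQ} with $y=\max\{1-t,0\}e_i$ and summing over $i$ gives $\trace D_Q\le2n+\int_0^1\trace Q\le Bn$, with $B=2+e^{400}$.

\emph{Step 2: the determinant.} Put $\Delta=(\det W)^{1/n}$ and $\beta=\trace(\eta W)/n$. Since $\trace X=0$, equation~\eqref{eq:ric} and the arithmetic-geometric mean inequality give, for $\tau>0$,
\[
\Delta'=\Delta\Big(\frac{\trace W^{-1}}n-\beta\Big)\ge1-\beta\Delta .
\]
Hence $\Delta(T)\ge T\exp(-\int_0^T\beta)$. We bound $\int_0^T\beta$ by two estimates. First,
\[
\trace(\eta W)'=2\langle S,\eta W\rangle+\eta n-\Fnorm{\eta W}^2\le3R^2n-\tfrac12\Fnorm{\eta W}^2,
\]
so that $\int_0^T\Fnorm{\eta W}^2\le6R^2Tn$. Second, the matrix $\Lambda=\log(I+W)$ satisfies
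\[
\tfrac12(\Fnorm{\Lambda}^2)'=\trace\big(\Lambda(I+W)^{-1}W'\big)\le2\big\langle S,\Lambda W(I+W)^{-1}\big\rangle+\trace\Lambda\le3R\sqrt n\,\Fnorm{\Lambda},
\]
so that $\Fnorm{\Lambda}\le3RT\sqrt n$. Consequently at most $k=36R^2T^2n/\log^2(1/\eta)$ eigenvalues of $W$ exceed $\eta^{-1/2}$, and $\trace(\eta W)\le\sqrt\eta\,n+\sqrt k\,\Fnorm{\eta W}$. Integrating and using the first estimate, we obtain
\[
\int_0^T\beta\le\sqrt\eta\,T+\frac{15R^2T^2}{\log(1/\eta)} .
\]
Choose $\eta$ so that the right-hand side is at most $\log2$. Then $\det(D_Q-S_0)=\Delta(T)^{-n}\le(2/T)^n$.

\emph{Step 3: counting.} The functions $\Theta_i(t)=\int_0^tQ_{ii}$ have derivatives in $[0,R^2n]$, and $\sum_i\Theta_i(T)\le R^2Tn$. Put $\epsilon=\gamma/2$, and divide $[0,T]$ into $N=\lceil R^2Tn/\epsilon\rceil$ equal intervals with endpoints $t_l$. Label the solution by the integers $\lfloor\Theta_i(t_l)/\epsilon\rfloor$. The $nN$ increments of a label are nonnegative integers with sum at most $N$. So there are at most $(nN+1)^N\le n^{C_Tn}$ labels.

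For each label that occurs with the given $A$, select one $T$-slow solution carrying it. Let $\tilde Q$ and $\tilde\Theta_i$ be the corresponding functions, and put $D_{\tilde Q}$ into $\mathcal N$. If our solution has the same label, then $|\Theta_i-\tilde\Theta_i|\le2\epsilon$ on $[0,T]$ for all $i$. Integration by parts and~\eqref{eq:coer} give
\[
|\mathcal I_{\tilde Q}(y)-\mathcal I_Q(y)|=\Big|2\sum_i\int_0^T(\tilde\Theta_i-\Theta_i)\,y_i\dot y_i\,dt\Big|\le2\epsilon\|y\|^2\le\tfrac12\mathcal J(y).
\]
Thus $\mathcal I_{\tilde Q}(y)-y(0)^\top S_0y(0)$ lies between $\frac12\mathcal J(y)$ and $\frac32\mathcal J(y)$. Minimizing over $y$ with $y(0)=\xi$, we conclude that
\[
\tfrac12(D_Q-S_0)\preceq D_{\tilde Q}-S_0\preceq\tfrac32(D_Q-S_0).
\]
Hence $D=D_{\tilde Q}$ satisfies~\eqref{eq:cover}.
\end{proof}

\subsection{Random initial conditions}

We now combine the covering with a small-ball estimate, a strategy that is standard for random matrices~\cite{RV}. The following elementary estimate, proved in the Appendix, is sufficient.

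\begin{lemma}[Small-ball estimate]\label{lem:ball}
Let $j\ge1$, and let $z$ be a random vector with at most $n$ independent coordinates, all but at most $j$ of which have densities bounded by $\beta$. Let $\Pi$ be a fixed orthogonal projection of rank at least $2j$. Then, for every $\zeta>0$,
\[
\mathbb P\big(|\Pi z|^2\le\zeta\big)\le\big(2\pi e^2\beta^2\zeta\,n/j^2\big)^{j/2}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:hom}(ii)]
Necessarily $\rho\ge\frac12$. Fix the constants
\[
\kappa=32\rho^2,\qquad\delta=(2048\pi e^4B\kappa^2)^{-1},\qquad T=3e^4/\delta .
\]
Take $\gamma$ and $C_T$ from Lemma~\ref{lem:cover}, and put $H=4\kappa/\gamma$. By enlarging $C$ we may assume $n\ge8/\gamma$. Write $X(0)/\sqrt n=S_0+A$. If this matrix is not $T$-slow, then $X(t)$ escapes by time $(T+1)/\sqrt n$. Since $X(0)$ has a density, part (i) shows that it then converges to balance almost surely. So it suffices to bound the probability that $S_0+A$ is $T$-slow.

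\emph{Step 1: conditioning on $A$.} For $i<j$, the half-sum and the half-difference of $x_{ij}(0)$ and $x_{ji}(0)$ have a joint density bounded by $2\rho^2$. Let $f_{ij}$ be the density of the half-difference, which is supported in $[-1,1]$, and put $\rho_{ij}=\rho_{ji}=2\rho^2/f_{ij}(\sqrt n\,a_{ij})$. Given $A$, the entries of $S_0$ above the diagonal are independent, with densities bounded by $\rho_{ij}\sqrt n$.

The variables $\rho_{ij}$, $i<j$, are independent and have mean at most $4\rho^2$. By Hoeffding's inequality,
\begin{equation}\label{eq:goodA}
\sum_{i<j}\min\{\rho_{ij},H\}\le4\rho^2n^2
\end{equation}
except with probability at most $\exp(-16\rho^4n^2/H^2)$. From now on we condition on an $A$ that satisfies~\eqref{eq:goodA}. This fixes the set $\mathcal N$.

\emph{Step 2: many small eigenvalues.} Suppose that~\eqref{eq:cover} holds, and let $\mu_1\le\dots\le\mu_n$ be the eigenvalues of $M=D-S_0$. Then
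\begin{equation}\label{eq:mud}
\mu_d\le\delta(d/n)^4
\end{equation}
for some $d$, since otherwise $\det M>\delta^n(n!/n^n)^4\ge(\delta e^{-4})^n=(3/T)^n$. As $\mu_d\ge\gamma$ and $\delta\le1$, this index satisfies $d\ge\gamma n\ge8$.

\emph{Step 3: exposing columns.} Fix $D\in\mathcal N$ and $d\ge\gamma n$, and let $\mathcal E$ be the event that~\eqref{eq:cover} and~\eqref{eq:mud} hold. Put $\mu=\delta(d/n)^4$ and $j=\lfloor d/3\rfloor\ge d/4$. We claim that $\mathbb P(\mathcal E\mid A)\le e^{-j^2}$.

We may assume that $D$ has a positive diagonal and trace at most $Bn$, because otherwise $\mathcal E$ is empty. By Markov's inequality and~\eqref{eq:goodA}, at least $n/2$ indices $k$ satisfy both
\[
D_{kk}\le4B\qquad\text{and}\qquad\sum_{i\ne k}\min\{\rho_{ik},H\}\le\kappa n .
\]
Renumber the individuals so that the last $j$ indices have these two properties.

For $k>n-j$, let $M_{k-1}$ be the leading principal submatrix of $M$ of order $k-1$, and let $z$ be the part of the $k$th column of $M$ above the diagonal. Let $\Pi$ be the spectral projection of $M_{k-1}$ for the interval $(0,\mu]$. On $\mathcal E$, Cauchy interlacing gives $\operatorname{rank}\Pi\ge d-j\ge2j$, and positivity of the Schur complement gives $z^\top M_{k-1}^{-1}z<M_{kk}=D_{kk}\le4B$. Hence $\mathcal E$ is contained in each of the $j$ events
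\[
\mathcal E_k=\big\{\operatorname{rank}\Pi\ge2j\ \text{ and }\ |\Pi z|^2\le4B\mu\big\}.
\]
Since $\kappa n/j\le H$, at most $j$ indices $i$ have $\rho_{ik}>\kappa n/j$. The vector $z$ is independent of $M_{k-1}$, so Lemma~\ref{lem:ball} applies with $\beta=\kappa n^{3/2}/j$. It gives
\[
\mathbb P(\mathcal E_k\mid A,M_{k-1})\le\big(8\pi e^2B\kappa^2\mu\,(n/j)^4\big)^{j/2}\le\big(2048\pi e^2B\kappa^2\delta\big)^{j/2}=e^{-j}.
\]
The earlier events $\mathcal E_l$, $l<k$, are determined by $M_{k-1}$. The $j$ bounds therefore multiply, which proves the claim.

Summing over $D$ and $d$, we find that $S_0+A$ is $T$-slow with probability at most
\[
\exp(-16\rho^4n^2/H^2)+n^{C_Tn+1}\exp(-\gamma^2n^2/16).
\]
This is at most $Ce^{-cn^2}$, with $c$ and $C$ depending only on $\rho$.
\end{proof}

\section{Conclusion}\label{sec:concl}

Structural balance can emerge in all-to-all networks without self-appraisals and without initial reciprocity. For $n\ge4$ and $w\in[0,1]$, dissonance reduction produces it from almost every network when $w<w_n$, and fails on an open set when $w>w_n$. Pure homophily produces it with probability $1-e^{-\Omega(n^2)}$ from independent bounded appraisals with uniformly bounded densities.

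Several questions remain. We have not treated the boundary value $w=w_n$ for $n\ge5$. We do not know whether, for fixed $n$, the pure-homophily model escapes from almost every initial condition. Finally, the covering lemma relies on the constancy of $A$, so it does not apply to mixtures $\dot X=\off(\alpha X^2+(1-\alpha)XX^\top)$ with $\alpha>0$.

\begin{thebibliography}{99}\small
\bibitem{AK} P.-A. Absil and K. Kurdyka. On the stable equilibrium points of gradient systems. \emph{Systems \& Control Letters}, 55:573--577, 2006.
\bibitem{AKR} T. Antal, P. L. Krapivsky, and S. Redner. Dynamics of social balance on networks. \emph{Physical Review E}, 72:036121, 2005.
\bibitem{CH} D. Cartwright and F. Harary. Structural balance: A generalization of Heider's theory. \emph{Psychological Review}, 63:277--293, 1956.
\bibitem{CSZPT} K. Chatterjee, J. Svoboda, D. \v{Z}ikeli\'c, A. Pavlogiannis, and J. Tkadlec. Social balance on networks: Local minima and best-edge dynamics. arXiv:2210.02394, 2022.
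\bibitem{CFPB} P. Cisneros-Velarde, N. E. Friedkin, A. V. Proskurnikov, and F. Bullo. Structural balance via gradient flows over signed graphs. arXiv:1909.11281, 2019.
\bibitem{DS} K. Dykema and N. Strawn. Manifold structure of spaces of spherical tight frames. \emph{International Journal of Pure and Applied Mathematics}, 28:217--256, 2006.
\bibitem{Heider} F. Heider. Attitudes and cognitive organization. \emph{Journal of Psychology}, 21:107--112, 1946.
\bibitem{HT} S.-Z. Huang and P. Tak\'a\v{c}. Convergence in gradient-like systems which are asymptotically autonomous and analytic. \emph{Nonlinear Analysis}, 46:675--698, 2001.
\bibitem{Krawczyk} M. J. Krawczyk et al. Heider balance, asymmetric ties, and gender segregation. arXiv:1505.02539, 2015.
\bibitem{KGG} K. Ku{\l}akowski, P. Gawro\'nski, and P. Gronek. The Heider balance: A continuous approach. \emph{International Journal of Modern Physics C}, 16:707--716, 2005.
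\bibitem{Lee} J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht. First-order methods almost always avoid strict saddle points. \emph{Mathematical Programming}, 176:311--337, 2019.
\bibitem{Loj} S. {\L}ojasiewicz. Sur les trajectoires du gradient d'une fonction analytique. In \emph{Seminari di Geometria 1982--1983}, pages 115--117. Universit\`a di Bologna, 1984.
\bibitem{MKKS} S. A. Marvel, J. Kleinberg, R. D. Kleinberg, and S. H. Strogatz. Continuous-time model of structural balance. \emph{Proceedings of the National Academy of Sciences}, 108:1771--1776, 2011.
\bibitem{MSK} S. A. Marvel, S. H. Strogatz, and J. M. Kleinberg. Energy landscape of social balance. \emph{Physical Review Letters}, 103:198701, 2009.
\bibitem{Mei} W. Mei, P. Cisneros-Velarde, G. Chen, N. E. Friedkin, and F. Bullo. Dynamic social balance and convergent appraisals via homophily and influence mechanisms. \emph{Automatica}, 110:108580, 2019.
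\bibitem{RV} M. Rudelson and R. Vershynin. The Littlewood--Offord problem and invertibility of random matrices. \emph{Advances in Mathematics}, 218:600--633, 2008.
\bibitem{TVD} V. A. Traag, P. Van Dooren, and P. De Leenheer. Dynamical models explaining social balance and evolution of cooperation. \emph{PLoS ONE}, 8:e60063, 2013.
\bibitem{Survey} G. Vaccario, P. J. G\'orski, G. Andres, M. S. Mariani, and J. A. Ho{\l}yst. Structural balance in complex networks: From measurement to dynamics, emergence and implications. arXiv:2611.21963, 2026.
\end{thebibliography}

\appendix
\section{Supporting results and proofs}

\begin{proof}[Proof of Lemma~\ref{lem:flows}(i)]
Put $\epsilon(s)=Ce^{-cs}$, $v=\|\grad F(Z)\|+\epsilon$ and $E=F(Z)-\epsilon^2/(2c)$. Then $\|dZ/ds\|\le v$ and
\[
dE/ds\ge\|\grad F\|^2-\epsilon\|\grad F\|+\epsilon^2\ge v^2/4>0 .
\]
So $E$ increases to a limit $F_\infty$, and $F(Z(s))\to F_\infty$. By the {\L}ojasiewicz gradient inequality and compactness, there are $\vartheta\in[\frac12,1)$ and $C_1$ such that $|F-F_\infty|^\vartheta\le C_1\|\grad F\|$ wherever $F$ is close enough to $F_\infty$. Hence $(F_\infty-E)^\vartheta\le C_2v$ for large $s$, and
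\[
-\frac d{ds}(F_\infty-E)^{1-\vartheta}\ge\frac{1-\vartheta}{4C_2}\,v .
\]
Thus $v$ is integrable. The curve has finite length, so it converges, and $\grad F$ vanishes at its limit.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ball}]
The vectors in the range of $\Pi$ that vanish on the exceptional coordinates form a space of dimension at least $j$. Let $V$ have $j$ orthonormal columns in this space, so that $|V^\top z|\le|\Pi z|$. By the Cauchy--Binet formula, the squares of the $j\times j$ minors of $V$ add up to $1$. Some set $\mathcal R$ of $j$ rows therefore satisfies
\[
\det(V_{\mathcal R})^2\ge\binom nj^{-1}\ge\Big(\frac j{en}\Big)^j,
\]
and $\mathcal R$ contains no exceptional coordinate. Given the coordinates of $z$ outside $\mathcal R$, the vector $V^\top z$ has a density bounded by $\beta^j(en/j)^{j/2}$. A ball of radius $\sqrt\zeta$ in $\R^j$ has volume at most $(2\pi e\zeta/j)^{j/2}$. The product of these two bounds is the stated estimate.
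\end{proof}

\end{document}
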